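# The Feedback Capacity of a Multi-channel System Against a Resource-Replenishing Jammer

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the zero-error feedback capacity of parallel binary channels attacked by a jammer whose resource is replenished over time, for every initial resource and every replenishment rate. The capacity follows the Shannon curve and then one of its tangents, which is selected by an explicit recursion. Without replenishment we recover the theorem of Berlekamp and Zigangirov. Without initial resource we obtain the exact first-order cost of searching with prefix-bounded lies, for every lie fraction below $1/2$. In that case an omniscient jammer is no more harmful than i.i.d. noise if and only if it earns at most $0.3053\ldots$ flips per symbol. The code and the attack that attain the capacity are both described explicitly.**

## I. Introduction

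In this paper we ask how much information a user can deliver past a jammer that pays for each attack and earns resource over time. Wang, Sheng, Abernethy and Liu [1] studied such an adversary in a channel-hopping game, building on the budgeted games of [2]. They found that its worst behavior is essentially i.i.d., and they proposed developing a notion of adversarial channel capacity for it. Their proposal was phrased through a gain matrix. We pursue it in Shannon's sense: we keep their linear resource dynamics and their feedback to the user, and we let the user code. We then compute the capacity, and decide exactly when i.i.d. noise is the worst case.

Coding with feedback is well understood when the adversary holds its whole budget from the start. If a fraction $\tau$ of the symbols may be flipped, Berlekamp [3] and Zigangirov [4] showed that the capacity is that of the binary symmetric channel up to $\tau=(3-\sqrt5)/4\approx0.191$, and that it then follows a tangent line down to zero at $\tau=1/3$. At another extreme, when the noise is generated by a fixed finite-state machine, the capacity is either zero or determined by the topological entropy of the noise [5]. A jammer that can save without limit, but cannot spend before it earns, falls under neither result.

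The closest earlier work concerns the Rényi–Ulam game with *prefix-bounded* lies, in which at most $rt$ of the first $t$ answers may be false, for every $t$ (see [6] and the survey [7]). This is our problem with one channel and no initial resource. Aslam and Dhagat [8] and Spencer and Winkler [9] proved that $O(\log N)$ questions identify one of $N$ objects whenever $r<1/2$. Comparison questions are treated in [10], [11]. For $r\le(3-\sqrt5)/4$ the optimal constant in front of $\log N$ follows from [3], [4] and sphere packing. To our knowledge, it has not been determined for any larger $r<1/2$. We make two contributions:

- We give the exact capacity for all initial resources and replenishment rates. Beyond its contribution to the total budget, replenishment enters through a single explicit number $\kappa$.
- We identify asymptotically optimal play for both sides. The jammer first imitates random noise and then follows the majority vote of a shrinking set of candidate messages. The user follows a rank-based potential, whose analysis rests on a new sign-balancing lemma.

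Several of our tools are borrowed. The two-phase attack with a majority of three is Berlekamp's [3]. Averaging over random answers appears in [12], and we combine it with the cycle lemma [13]. Our potential is a Lovász extension [14], regularized by inf-convolution as in differential games and nonsmooth control [15], [16], and combined with exponential weights [17]. Section II sets up the problem and Section III proves the main theorem. Section IV gives extensions and open problems, and Section V concludes.

## II. Problem Formulation and Preliminaries

A user wishes to send one of $N$ messages to a receiver over $n$ parallel channels with alphabet $\{\pm1\}$. Flipping one symbol costs the jammer one unit of resource, and it earns $\gamma\ge0$ units per round.

**Initialization:** The user holds a message $i\in[N]$, the jammer holds resource $s_1\ge0$, and the horizon is $T$.

**For** $t=1,2,\ldots,T$**:**

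1) The user sends a word $X_t(i)\in\{\pm1\}^n$, determined by $i$ and the past outputs.
2) The jammer flips a set $J_t\subseteq[n]$ of coordinates, subject to $s_{t+1}:=s_t-|J_t|+\gamma\ge0$.
3) The receiver and the user both observe the resulting word $Y_t$.

*Assumption 1:*

1) The user and the receiver know $s_1$ and $\gamma$. The jammer knows the code and the message.
2) The receiver must decode correctly for every message and every feasible attack.

Let $N(T,s_1)$ be the largest $N$ for which such a code exists. Put
$$r:=\gamma/n\in[0,1/2),\qquad \epsilon:=1-2r .$$
We fix $n$ and $\gamma$, and let $T\to\infty$ with $s_1/(nT)\to\sigma\ge0$. The capacity, in nats per symbol, is
$$C(\sigma,r):=\lim_{T\to\infty}\frac{\ln N(T,s_1)}{nT}.$$
The existence of the limit is part of our result.

Let $H$ be the binary entropy in nats. For $\phi\in[0,1]$ and $\lambda>0$ define
$$I(\phi):=\ln2-H\Big(\frac{1-\phi}2\Big)=\sup_{\lambda>0}(\lambda\phi-\ln\cosh\lambda),\qquad \psi(\lambda):=\frac{\ln\cosh\lambda}{\lambda}.$$
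For $0<\phi<1$ the supremum is attained only where $\tanh\lambda=\phi$. The function $\psi$ increases strictly from $0$ to $1$.

Given the outputs so far, the *level* $x_i$ of message $i$ is twice the resource that the jammer would have left if $i$ were the true message. It starts at $2s_1$, and in round $t$ it changes by
$$\langle X_t(i),Y_t\rangle-n\epsilon. \tag{1}$$
A message is *alive* if its level has been non-negative at the end of every round so far.

*Lemma 1:* An encoder admits zero-error decoding if and only if every output sequence of length $T$ leaves at most one message alive.

*Proof:* A feasible attack on message $i$ can produce a given output sequence exactly when that sequence leaves $i$ alive. ∎

We now define the constant that governs the problem. Let $k_0=0$ and
$$k_1=\frac1\epsilon,\qquad k_m=\frac1{1+\epsilon}\Big(1+\frac m{m-1}\,k_{m-1}\Big)\quad(m\ge2), \tag{2}$$
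and set
$$\kappa:=\max_{m\ge2}\ \min\Big\{\epsilon-\frac1{k_m},\ \frac1{2m-1}\Big\}. \tag{3}$$
We use the abbreviations
$$a_m:=k_m/m,\qquad b_m:=k_m-k_{m-1},\qquad d_m:=\epsilon k_m-1 .$$
For $m\ge2$, recursion (2) gives
$$b_m+d_m=a_{m-1},\qquad a_{m-1}-a_m=d_m/m. \tag{4}$$
Hence the three conditions
$$d_m\le b_m,\qquad d_m\le a_{m-1}/2,\qquad d_m\le k_m/(2m-1) \tag{5}$$
are equivalent. They hold for $m=2$, because $d_2=\epsilon b_2>0$. Let $M\geq 2$ be the largest integer such that (5) holds for all $2\le m\le M$.

*Lemma 2:* $M$ is finite and $0<\kappa<\epsilon$. On $1\le m\le M$, the sequences $k_m,d_m$ increase, and the sequences $a_m,b_m$ are positive and decrease. Moreover, the numbers
$$K:=\frac1{\epsilon-\kappa},\qquad d:=\epsilon K-1=\kappa K$$
satisfy
$$k_M\le K\le k_M+d,\qquad d\ge d_M,\qquad K\le(2M+1)d .$$
If $K>k_M$, then $K=(2M+1)d$ and $d<a_M/2$.

*Proof:* As long as (5) holds, $b_m\ge a_{m-1}/2>0$. So $k_m$ increases, and $d_m$ increases from $d_1=0$. By (4), $a_m$ and $b_m$ decrease. Also $d_m/k_m=\epsilon-1/k_m\ge d_2/k_2>0$, so the last condition in (5) eventually fails.

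For $m\le M$ the minimum in (3) is $d_m/k_m$. For $m=M+1$ it is $1/(2M+1)$, and for larger $m$ it is smaller. Thus
$$\kappa=\max\Big\{\epsilon-\frac1{k_M},\ \frac1{2M+1}\Big\},\qquad \frac1{2M+1}<\epsilon-\frac1{k_{M+1}} .$$
This gives $0<\kappa<\epsilon$, $K\ge k_M$, $d\ge d_M$ and $K\le(2M+1)d$.

If $K>k_M$, then $\kappa=1/(2M+1)$, so $K=(2M+1)d$ and $K<k_{M+1}$. By (2),
$$(2M+2)d=(1+\epsilon)K-1<(M+1)a_M .$$
Hence $d<a_M/2$ and $K-k_M=(2M+1)d-Ma_M<d$. ∎

## III. Optimality Results

Let $\lambda_*>0$ be the solution of $\psi(\lambda_*)=\kappa$. By strict convexity of $\ln\cosh$, we have $\tanh\lambda_*>\kappa$. Our main result is the following.

*Theorem 1:*

1) Let $n\ge1$, $\sigma\ge0$, $0\le r<1/2$ and $\theta:=1-2(\sigma+r)$. Then
$$C(\sigma,r)=\begin{cases}\ln2-H(\sigma+r), & \theta\ge\tanh\lambda_*,\\ \lambda_*(\theta-\kappa), & \kappa\le\theta\le\tanh\lambda_*,\\ 0, & \theta\le\kappa.\end{cases} \tag{6}$$

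2) Let $r_*=0.3053\ldots$ be the root of $32r^2(1-r)^3=1$ in $(0,2/5)$. Then $C(0,r)$ equals $\ln2-H(r)$, the Shannon capacity under i.i.d. flips, if and only if $r\le r_*$. As $r\uparrow1/2$,
$$C(0,r)=(4\sqrt e+o(1))(1-2r)^3 .$$

In particular, for each fixed $r<1/2$, searching among $N$ objects with prefix-bounded lies takes $(1+o(1))\ln N/C(0,r)$ questions.

Separating the ranges $\lambda\le\lambda_*$ and $\lambda\ge\lambda_*$ shows that the right-hand side of (6) equals
$$C_*:=\sup_{\lambda>0}\ \lambda\big(\theta-\max\{\kappa,\psi(\lambda)\}\big). \tag{7}$$
We prove the converse in Section III-A and achievability in Section III-B. The second part of the theorem is proved in Section III-C.

### A. Characterization of the attack

Reading the $n$ symbols of each round one after another turns a zero-error code into a zero-error code for one channel, with replenishment $r$ and horizon $L:=nT$. Indeed, a level that is non-negative after every symbol is non-negative after every round. In this subsection we therefore work with one channel, where each level changes by $\pm1-\epsilon$ per step.

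*Lemma 3:* Suppose that, in a zero-error code, some output prefix leaves $2M+1$ messages alive at a common level $x$. Then at least $Kx-2(M+1)/\epsilon$ steps remain.

*Proof:* We extend the output in stages $m=M+1,M,\ldots,1$, omitting stage $M+1$ if $K=k_M$. Stage $m\ge2$ tracks $2m-1$ live messages, and stage $1$ tracks two. With sums and minima taken over the tracked messages, define
$$F_{M+1}=d\sum x_i,\qquad F_1=\frac{a_1}2\sum x_i,$$
$$F_m=\frac{a_{m-1}}2\sum x_i+\Big(b_m-\frac{a_{m-1}}2\Big)\min x_i\qquad(2\le m\le M).$$
The coefficient of the minimum is non-negative by (4) and (5). The potential of the first stage starts at $Kx$.

In stage $m\ge2$, as long as all tracked levels are at least $2$, output the symbol sent by the majority of the tracked messages. No tracked message dies. The sum of their levels changes by at least $1-(2m-1)\epsilon$, and the minimum falls by at most $1+\epsilon$. For $m\le M$, the change in $F_m$ is therefore at least
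$$a_{m-1}-b_m-\epsilon\big((m-1)a_{m-1}+b_m\big)=d_m-\epsilon k_m=-1 .$$
The change in $F_{M+1}$ is at least $d-\epsilon K=-1$.

Stage $m\geq2$ ends when the sorted levels $x_1\ge\cdots\ge x_{2m-1}$ satisfy $x_{2m-1}<2$. By Lemma 2, at that moment
$$F_m\le\frac{a_{m-1}}2\sum_{i\le2m-2}x_i+2k_1 .$$
If $m=2$, keep the two highest messages. The first term on the right is then $F_1$. If $m\ge3$, keep the $2m-3$ highest. With $y=x_{2m-3}$, we have
$$\frac{a_{m-1}}2\sum_{i\le2m-2}x_i\le k_{m-1}y+\frac{a_{m-2}}2\sum_{i\le2m-4}(x_i-y)=F_{m-1}.$$
So each change of stage lowers the potential by at most $2k_1$.

In stage $1$, as long as the two levels sum to at least $4$, output the symbol of the lower message. Both messages survive, and $F_1$ falls by at most $\epsilon a_1=1$. The stage ends with $F_1<2k_1$.

At least two messages are alive throughout, so by Lemma 1 the procedure finishes before the horizon. It takes at least $Kx-2(M+1)k_1$ steps. ∎

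This yields the converse half of (6).

*Theorem 2:* $\limsup_{T\to\infty}\ln N(T,s_1)/(nT)\le C_*$.

*Proof:* Fix $\alpha\in(0,1]$ and $\phi\in[0,1]$ with
$$(1-\alpha)\kappa+\alpha\phi>\theta. \tag{8}$$
Let $t=\lfloor\alpha L\rfloor$, $f=\lfloor t(1-\phi)/2\rfloor$ and $x=2s_1+t-2f-\epsilon t$. Since $\theta=\epsilon-2\sigma$ and $1/K=\epsilon-\kappa$,
$$\frac{Kx-(L-t)}L\longrightarrow K\big((1-\alpha)\kappa+\alpha\phi-\theta\big)>0 .$$
So for large $T$ we have $x>0$, and by Lemma 3 no output prefix of length $t$ leaves more than $2M$ messages alive at level $x$.

Choose the first $t$ outputs uniformly at random. For each message $i$, the sequence $(X_j(i)Y_j)_{j\le t}$ is uniform on $\{\pm1\}^t$. Any sequence with $f$ negative entries has a cyclic shift whose $j$-th partial sum is at least $j(t-2f)/t$ for every $j$: start just after a minimum of the centered partial sums. At least $\binom tf/t$ sequences therefore have this property. Along each of them, the level stays on or above the segment from $2s_1$ to $x$, so the message ends alive at level $x$. Taking expectations,
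$$N\,2^{-t}\binom tf\Big/t\le2M .$$
Hence the limit superior is at most $\alpha I(\phi)$.

It remains to choose $\alpha$ and $\phi$ subject to (8).

- If $\theta<\kappa$, let $\alpha\downarrow0$.
- If $\kappa\le\theta<\tanh\lambda_*$, take $\phi=\tanh\lambda_*$, so that $I(\phi)=\lambda_*(\phi-\kappa)$, and let $\alpha\downarrow(\theta-\kappa)/(\phi-\kappa)$.
- If $\tanh\lambda_*\le\theta<1$, take $\alpha=1$ and let $\phi\downarrow\theta$.

For $\theta=1$ the claim follows from $N\le2^L$. ∎

### B. Characterization of the defense

Lemma 3 shows that the jammer can convert a common level $x$ into a delay of about $Kx$ steps. We now build a potential that limits the delay to the same rate from every configuration. Define the non-decreasing function
$$w(0)=0,\qquad w(1)=\frac{k_1}2,\qquad w(l)=k_{\lceil l/2\rceil}\ \ (2\le l\le2M),\qquad w(l)=K\ \ (l>2M).$$
For $y\in\mathbb R_+^\ell$ with sorted coordinates $y_{(1)}\ge\cdots\ge y_{(\ell)}$, let
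$$U(y):=\sum_{l=1}^\ell\big(w(l)-w(l-1)\big)y_{(l)}=\int_0^\infty w\big(|\{i:y_i>u\}|\big)\,du .$$
In general $U$ is neither convex nor concave. For $\delta>0$ and $x\in\mathbb R^\ell$ we regularize it by
$$\Phi(x):=\min_{y\in\mathbb R_+^\ell}\Big\{U(y)+\frac{2K}\delta\sum_{i=1}^\ell e^{\delta(x_i-y_i)}\Big\}. \tag{9}$$
The minimum exists because $U$ is continuous and $U(y)\ge w(1)\max_i y_i$. The function $\Phi$ is non-negative, and it does not increase when a coordinate is lowered or deleted.

The next lemma is the combinatorial core of the paper. Its proof is in the appendix.

*Lemma 4:* Let $\ell\ge2$, and let $p_1,\ldots,p_\ell\ge0$ have partial sums $P_l$ such that

(a) $P_l\le w(l)$ for all $l$;

(b) $P_\ell=w(\ell)$;

(c) $P_l=w(l)$ whenever $p_l<p_{l+1}$.

Then there is $v\in\{\pm1\}^\ell$ with $|\langle v,p\rangle|\le\epsilon w(\ell)-1$.

*Lemma 5:* Let $\ell\ge2$, $x\in\mathbb R_+^\ell$ and $\delta\le1/(3n)$. There are $p\in\mathbb R_+^\ell$ and $v\in\{\pm1\}^\ell$ such that $\sum_i p_i=w(\ell)$, $|\langle v,p\rangle|\le\epsilon w(\ell)-1$, and
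$$\Phi(x+\Delta)\le\Phi(x)+\langle p,\Delta\rangle+9n^2K\delta\qquad\text{whenever }\|\Delta\|_\infty\le3n. \tag{10}$$

*Proof:* Let $y$ attain the minimum in (9), and put $p_i=2Ke^{\delta(x_i-y_i)}$. Order the coordinates by decreasing $y_i$, breaking ties by decreasing $p_i$.

Raising the first $l$ coordinates of $y$ by $\eta>0$ changes the objective by $(w(l)-P_l)\eta+o(\eta)$. Minimality gives (a). In particular $p_i\le K$, so $y_i>x_i\ge0$ for every $i$.

If $l=\ell$ or $y_l>y_{l+1}$, the first $l$ coordinates can also be lowered slightly without changing the order, and so $P_l=w(l)$. This gives (b). It also gives (c), since $p_l<p_{l+1}$ forces $y_l>y_{l+1}$. Lemma 4 now supplies $v$.

To obtain (10), evaluate the objective for $x+\Delta$ at the same $y$, and use $e^u\le1+u+u^2$ for $|u|\le1$. ∎

The regularization adds a term of order $(\ln\ell)/\delta$ to the potential, so we cannot afford a coordinate for each of exponentially many messages. Most messages will be represented jointly by a soft maximum of their levels. The following lemma controls its motion.

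*Lemma 6:* Let $\lambda>0$, $0\le D\le K$ and $|W|\le d+D$. There is $\beta\in[-1,1]$ such that, for both $y=\pm1$,
$$yW+\frac D\lambda\ln(\cosh\lambda+\beta y\sinh\lambda)\le K\max\{\kappa,\psi(\lambda)\}.$$

*Proof:* If $|W|\ge D$, take $\beta=-\operatorname{sgn}W$. The left-hand side is then at most $|W|-D\le d=\kappa K$. If $|W|<D$, take $\beta=-\tanh(\lambda W/D)/\tanh\lambda$. The left-hand side then has the same value for both signs. That value is the average of the two, namely
$$\frac D{2\lambda}\ln(\cosh^2\lambda-\beta^2\sinh^2\lambda)\le D\psi(\lambda).\qquad∎$$

We can now prove the achievability half of (6).

*Theorem 3:* Fix $\lambda>0$. There is a constant $c'=c'(n,r,\lambda)$ such that, for large $T$, a zero-error code exists whenever
$$\frac{\ln N}\lambda+2s_1\le nT\big(\epsilon-\max\{\kappa,\psi(\lambda)\}\big)-c'\sqrt{T\ln T}. \tag{11}$$
Consequently $\liminf_{T\to\infty}\ln N(T,s_1)/(nT)\ge C_*$.

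*Proof:* Let $\delta=\sqrt{(\ln T)/T}$ and $c=(1+e^{2\lambda})^n/\lambda$. The user and the receiver both divide the live messages into *leaders* and a *crowd*. They also keep a number $z$ such that the weights $\pi_i:=e^{\lambda(x_i-z)}$ satisfy
$$\sum_{i\in\text{crowd}}\pi_i\le1. \tag{12}$$
The *state vector* consists of the levels of the leaders together with some *placeholder* coordinates, all equal to $z$.

Initially every message is in the crowd, $z=2s_1+(\ln N)/\lambda$, and there are $B=T^2+2M+1$ placeholders. Taking $y_i=z+(\ln B)/\delta$ in (9) shows that the initial potential is at most
$$K\Big(2s_1+\frac{\ln N}\lambda+\frac{\ln B+2}\delta\Big). \tag{13}$$
While at least two messages are alive, each round proceeds as follows. All transmissions not specified here are arbitrary.

1) Every crowd message with $\pi_i>1/T$ becomes a leader and replaces one placeholder. If the crowd is now empty, all placeholders are deleted.

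2) Apply Lemma 5 to the state vector to obtain $p$ and $v$. Leader $i$ sends $v_i$ on all $n$ channels. Let $W$ be the sum of $v_ip_i$ over the leaders, and let $D$ be the sum of $p_i$ over the placeholders.

3) If the crowd is not empty, take $\beta$ from Lemma 6. Let $Q$ be the product distribution on $\{\pm1\}^n$ whose coordinates have mean $\beta$. Go through the words $X$ in a fixed order, assigning crowd messages to $X$ until their total weight reaches $Q(X)$ or none are left. By (12), every crowd message is assigned. Word $X$ receives weight at most $Q(X)+1/T$.

4) On output $Y=(Y^1,\ldots,Y^n)$, update the levels by (1) and delete the dead messages. If there are placeholders, add to $z$ the amount
$$\Delta z=\frac{\ln G}\lambda-n\epsilon+\frac cT,\qquad G:=\prod_{j=1}^n(\cosh\lambda+\beta Y^j\sinh\lambda).$$

We first check that these steps are well defined. Since $G\ge e^{-n\lambda}$,
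$$\sum_{i\in\text{crowd}}\pi_ie^{\lambda\langle X(i),Y\rangle}\le G+\frac{(2\cosh\lambda)^n}T\le Ge^{\lambda c/T},$$
so step 4 preserves (12). By (12), step 1 promotes at most $T$ messages per round, and every crowd message has $0\le x_i\le z$. Thus in step 2 the state vector is non-negative and has $\ell\ge2$ coordinates. If the crowd is not empty, at least $2M+1$ placeholders remain. Then $w(\ell)=K$ and $|W|\le d+D$, as Lemma 6 requires.

Promotions and deletions do not increase $\Phi$. For large $T$, the remaining change $\Delta$ of the state vector has $\|\Delta\|_\infty\le3n$. If there are no placeholders, then
$$\langle p,\Delta\rangle=\sum_{j=1}^n\big(Y^jW-\epsilon w(\ell)\big)\le-n=-nK(\epsilon-\kappa).$$
Otherwise, by Lemma 6,
$$\begin{aligned}\langle p,\Delta\rangle&=\sum_{j=1}^n\Big(Y^jW+\frac D\lambda\ln(\cosh\lambda+\beta Y^j\sinh\lambda)-\epsilon K\Big)+\frac{cD}T\\&\le-nK\big(\epsilon-\max\{\kappa,\psi(\lambda)\}\big)+\frac{cK}T .\end{aligned}$$
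The last bound therefore holds in both cases.

Suppose that two messages are alive after round $T$. Summing (10) over the rounds, and using (13) and $\Phi\ge0$, we get
$$0\le2s_1+\frac{\ln N}\lambda-nT\big(\epsilon-\max\{\kappa,\psi(\lambda)\}\big)+\frac{\ln B+2}\delta+9n^2\delta T+c .$$
The last three terms are $O(\sqrt{T\ln T})$, which contradicts (11) for a suitable $c'$. By Lemma 1 the code has zero error. The final assertion follows from (7), since $\epsilon-2\sigma=\theta$ and $N(T,s_1)\ge1$. ∎

Theorems 2 and 3 prove the first part of Theorem 1.

*Example.* From (2),
$$\epsilon-\frac1{k_2}=\frac\epsilon{2+\epsilon},\qquad \epsilon-\frac1{k_3}=\frac{\epsilon(4+\epsilon)}{6+5\epsilon+2\epsilon^2}. \tag{14}$$
The first expression is at least $1/5$ exactly when $\epsilon\ge1/2$. The second is at least $1/5$ exactly when $\epsilon\ge\epsilon_1:=(\sqrt{33}-5)/2\approx0.372$. The terms of (3) with $m\ge3$ are at most $1/5$. Hence
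$$\kappa=\frac{1-2r}{3-2r}\quad\text{for }0\le r\le\frac14,\qquad\qquad \kappa=\frac15\quad\text{for }\frac14\le r\le\frac{7-\sqrt{33}}4\approx0.314 .$$
The capacity is positive exactly when $\sigma+r<(1-\kappa)/2$. This threshold is $1/(3-2r)$ in the first range and $2/5$ in the second.

For $r=0$ we get $\kappa=1/3$ and $\lambda_*=\frac32\ln\frac{1+\sqrt5}2$. The linear part of (6) becomes $(1-3\sigma)\ln\frac{1+\sqrt5}2$, which is the result of [3], [4].

For $r=1/3$ we get $\kappa=13/71$ and $C(0,1/3)\approx0.056$. A jammer given the same total resource in advance would reduce the capacity to zero.

### C. Asymptotics

We now take $\sigma=0$, so that $\theta=\epsilon$, and prove the second part of Theorem 1. The case $r=0$ is immediate, so let $0<\epsilon<1$.

By (6) and the strict convexity of $I$, we have $C(0,r)=\ln2-H(r)$ if and only if $\epsilon\ge\tanh\lambda_*$. This is equivalent to $\chi(\epsilon)\ge\kappa$, where
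$$\chi(\epsilon):=\psi(\operatorname{artanh}\epsilon)=\frac{-\ln(4r(1-r))}{\ln((1-r)/r)}=\frac\epsilon2\cdot\frac{\sum_{i\ge0}\epsilon^{2i}/(i+1)}{\sum_{i\ge0}\epsilon^{2i}/(2i+1)}.$$
Since $0\le\frac1{i+1}-\frac1{2i+1}\le\frac16$, with value zero at $i=0$,
$$\frac\epsilon2\le\chi(\epsilon)\le\frac\epsilon2\Big(1+\frac{\epsilon^2}{6(1-\epsilon^2)}\Big).$$
There are three ranges to consider.

- If $\epsilon\ge1/2$, then $\kappa=\epsilon/(2+\epsilon)<\chi(\epsilon)$.
- If $\epsilon<\epsilon_1$, the term $m=3$ in (3) and formula (14) give $\kappa\ge0.53\,\epsilon$, whereas $\chi(\epsilon)\le0.52\,\epsilon$.
- If $\epsilon_1\le\epsilon\le1/2$, then $\kappa=1/5$, and $\chi(\epsilon)\ge1/5$ rearranges to $32r^2(1-r)^3\le1$.

The polynomial $32r^2(1-r)^3$ increases on $[0,2/5]$, and $r_*$ lies in the third range. This proves the claim about $r_*$.

Finally let $\epsilon\to0$. For $2\le m\le M$ we have
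$$(m-1)\epsilon b_m\le\epsilon(b_2+\cdots+b_m)=d_m\le b_m,\qquad\text{so}\qquad(m-1)\epsilon\le1. \tag{15}$$
Recursion (2) reads $(1+\epsilon)a_m=a_{m-1}+1/m$, which gives
$$0\le\epsilon a_m-(1+\epsilon)^{1-m}\le\epsilon\ln m .$$
By (15), it follows that $\epsilon a_m=e^{-\epsilon m}(1+o(1))$ uniformly for $m\le M+1$.

Condition (5) can be written as $\epsilon m\cdot\epsilon a_m-\epsilon\le\epsilon a_{m-1}/2$. It holds at $M$ and fails at $M+1$, so $\epsilon M\to1/2$. Since $k_M\le K\le k_M+\epsilon K$, we obtain
$$\epsilon^2K\longrightarrow\frac1{2\sqrt e}.$$
Therefore $\kappa=\epsilon-1/K\sim\epsilon$. As $\psi(\lambda)\sim\lambda/2$ near zero, $\lambda_*\sim2\epsilon$. Thus
$$C(0,r)=\lambda_*(\epsilon-\kappa)=\lambda_*/K\sim4\sqrt e\,\epsilon^3,$$
which completes the proof of Theorem 1. ∎

The relation $\epsilon M\to1/2$ also describes the attack. Its majority vote begins with about $1/\epsilon$ messages, compared with three when there is no replenishment.

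## IV. Extension and Open Problems

### A. Irregular replenishment

Suppose that the jammer earns non-negative amounts whose total $\Gamma_t$ over the first $t$ rounds satisfies $|\Gamma_t-\gamma t|\le E$ for all $t\le T$, where $E=o(T)$ is known. The capacity is still given by (6).

For achievability, use the code designed for initial resource $s_1+E$. It needs no further knowledge of the arrivals. The converse is immediate if $\gamma=0$. Otherwise, let the jammer stay silent for $t_0=\lceil E/\gamma\rceil$ rounds. Some output prefix is then shared by at least $N2^{-nt_0}$ messages. Since $\Gamma_t\ge\gamma(t-t_0)$, Theorem 2 applies to these messages over the remaining rounds.

### B. Implementation of the code

The code of Theorem 3 does not need to list the messages. At any time there are at most $T^2$ leaders and at most $nT+1$ distinct levels. The crowd can be stored as one count per level, with a message identified by its level and its rank within that level. Each round splits and concatenates intervals of ranks. The user follows these maps forward, and the receiver inverts them.

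In (9), convexity of the exponential allows $y$ to be sorted in the same order as $x$. On that cone $U$ is linear, so (9) is a separable convex isotonic problem, which is solved by pooling adjacent violators [18]. For fixed $n$, encoding and decoding therefore take polynomially many operations in $T$, counting real arithmetic, exponentials and logarithms at unit cost.

### C. Bounded storage and finer asymptotics

As in the linear model of [1], our jammer can store any amount of resource. A battery of fixed size, with rational $\gamma$, leads to finite-state noise of the kind studied in [5]. A battery of size proportional to $T$ remains open. The attack of Lemma 3 raises the levels of the surviving messages, and a cap would interfere with this.

We have also not determined the second-order term of $\ln N(T,s_1)$, and we do not know whether the loss $O(\sqrt{T\ln T})$ in Theorem 3 can be reduced to $O(\ln T)$.

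## V. Concluding Remark

We determined the feedback capacity against a resource-replenishing jammer for all values of its initial resource and replenishment rate. One formula covers both Berlekamp's fixed-budget problem and the prefix-bounded liar game. It also shows how far the conclusion of [1], that the worst adversary is i.i.d., carries over to coded transmission. For a jammer that starts with no resource, it holds up to $r_*\approx0.3053$. Above that rate, the jammer does strictly more damage by saving resource and spending it later to keep a few messages confusable.

## Appendix

We first bound how fast the averages $a_m$ decrease. Put $a_0:=a_1$, so that (4) also holds for $m=1$.

*Lemma 7:* If $m\le M$ and $1\le j\le m-2$, then $m(a_{j-1}-a_m)\le2(m-j)d_m$.

*Proof:* Let $u_i=d_i/i=\epsilon a_i-1/i$. Then $u_1=0$, and $0\le u_i\le1$ for $i\le m$. For $2\le i\le m$, recursion (2) and inequality (15) give
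$$u_{i-1}=(1+\epsilon)u_i-\frac1{i(i-1)}\le\Big(1+\frac1{m-1}-\frac1{m(m-1)}\Big)u_i=\Big(1+\frac1m\Big)u_i .$$
Let $g=m-\max\{j,2\}$. By (4),
$$m(a_{j-1}-a_m)=m\sum_{i=m-g}^mu_i\le d_m\sum_{l=0}^g\Big(1+\frac1m\Big)^l .$$
If $m=3$, then $j=1$ and the last sum is $7/3\le2(m-j)$. If $m\ge4$, put $q=g+2$, so that $4\le q\le m$. The sum is then at most $q\big((1+1/q)^{q-1}-1\big)$. This is at most $2q-4=2g\le2(m-j)$, provided that
$$(1+1/q)^{q-1}\le3-4/q .$$
For $q=4$ this reads $125/64\le2$, and for $q=5$ it reads $1296/625\le11/5$. For $q\ge6$ the left-hand side is at most $eq/(q+1)$, which is at most $3-4/q$ because $(3-e)q^2\ge q+4$. ∎

*Proof of Lemma 4:* Extend $p$ by zeros, which preserves (a) and (c). Put
$$m=\min\{\lceil\ell/2\rceil,M\},\qquad h=\epsilon w(\ell)-1,\qquad \rho=\sum_{l>2m}p_l .$$
Then $w(\ell)\ge k_m$, $h\ge d_m\ge0$ and $P_{2m}\ge k_m-\rho$. For $1\le j\le m$, *pair* $j$ consists of the entries $p_{2j-1},p_{2j}$, and $c_j$ denotes their sum. Call $j$ *tight* if $P_{2j}=k_j$. By (a), a tight $j$ has $c_j\ge b_j$.

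We begin with two monotonicity properties. The first is
$$p_l\ge p_{l+1}\quad\text{unless } l=2j\text{ for a tight } j. \tag{16}$$
Indeed, if $p_l<p_{l+1}$, then $l<\ell$, and (a) and (c) give $0<p_{l+1}\le w(l+1)-w(l)$. This excludes all odd $l\ge3$ and all $l>2M$. For $l=1$ it would give $p_2\le k_1/2=p_1$, a contradiction. So $l=2j$ with $j\le m$, and $j$ is tight by (c).

The second is
$$c_1\ge c_2\ge\cdots\ge c_m,\qquad\text{and hence}\qquad c_j\le P_{2j}/j\le a_j. \tag{17}$$
If $j<m$ is not tight, $c_j\ge c_{j+1}$ follows from (16). If it is tight, then $c_j\ge b_j\ge b_{j+1}\ge c_{j+1}$.

If $\ell=2$, then $p_2\le p_1\le k_1/2$ and $p_1+p_2=k_1$. So $p_1=p_2$, and opposite signs suffice. From now on $\ell\geq3$, so $m\ge2$.

*Case 1: $\rho>h$.* Then $\ell>2M$, so $m=M$, $w(\ell)=K$ and $h=d$. By (17) and Lemma 2,
$$c_M\le(K-\rho)/M\le2d .$$
Also $M$ is not tight, because $\rho>d\ge K-k_M$. We claim that
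$$p_l\le d+(K-P_l)\qquad\text{for every } l. \tag{18}$$

- If $l$ is in pair $j<M$, then $p_l\le a_j=d_{j+1}+b_{j+1}\le d+K-k_j\le d+K-P_l$.
- If $l$ is in pair $M$, then $p_l\le2d\le d+\rho\le d+K-P_l$.
- If $l>2M$, then (16) gives $p_l\le p_{2M}\le c_M/2\le d$.

Choose the signs from left to right, each opposite to the current signed sum, and let $S_l$ be the signed sum of the first $l$ entries. Then $|S_l|\le\max\{|S_{l-1}|-p_l,\ p_l\}$. By (18) and induction, $|S_l|\le d+K-P_l$. At $l=\ell$ this is the required bound.

*Case 2: $\rho\le h$.* It suffices to partition the entries into groups, each of which has a signing with sum at most $h$ in absolute value. Orienting each group against the running total then keeps that total in $[-h,h]$.

The first group consists of pair $m-1$ with sign $+$ and all later entries with sign $-$. Since $c_m+\rho=w(\ell)-P_{2m-2}\ge b_m$, (17) gives
$$-h\le-\rho\le c_{m-1}-c_m-\rho\le a_{m-1}-b_m=d_m\le h .$$

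We claim that every $j$ with $1\le j\le m-2$ satisfies at least one of the following:

(i) $p_{2j-1}-p_{2j}\le h$;

(ii) $j\ge2$ and $c_{j-1}-c_j\le h$.

Both differences are non-negative, by (16) and (17). Given the claim, repeatedly take the largest pair $j$ that is not yet in a group. Under (i), it forms a group by itself, with opposite signs on its two entries. Otherwise (ii) holds, and pairs $j-1$ and $j$ form a group, with opposite signs on the two pairs. This completes the partition.

Suppose that both (i) and (ii) fail for some $j\le m-2$. Then
$$c_j<a_{j-1}-h .$$
For $j\ge2$ this follows from $c_{j-1}\le a_{j-1}$. For $j=1$ it follows from $c_1=2p_1-(p_1-p_2)$ and $2p_1\le a_0$. Since $a_{j-1}-h\le a_{j-1}-d_j=b_j$, the index $j$ is not tight. By (16) and the failure of (i),
$$c_{j+1}\le2p_{2j}<c_j-h<a_{j-1}-2h .$$
Using (17) and $P_{2j-2}\le(j-1)a_{j-1}$, we obtain
$$ma_m-h\le k_m-\rho\le P_{2m}<ma_{j-1}-h-2(m-j)h .$$
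Thus $m(a_{j-1}-a_m)>2(m-j)h\ge2(m-j)d_m$, which contradicts Lemma 7. This proves the claim and the lemma. ∎
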